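\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathscr E}
\newcommand{\Y}{\mathscr Y}
\newcommand{\e}{{\bf e}}

\title{\sc Cost share equilibria and the veto power of the grand coalition: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the characterizations of cost share equilibria due to Bhowmik (2025). The economy has finitely many agents, an abstract set of public projects, fixed cost shares and a Banach lattice of private commodities. We keep his assumptions on preferences, including essentiality, integrability and properness. We express his positivity requirement on resources as a condition on order ideals, which remains meaningful when the positive cone has no interior. Cost share equilibria then coincide with Aubin core allocations, Aubin non-dominated allocations, Edgeworth equilibria, and allocations that the grand coalition cannot dominate, through any project, in a family of perturbed economies. The proof rests on one separation argument and the Riesz--Kantorovich formula. It needs no continuum economy, no version of Vind's theorem and no extension of prices from a subspace.
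\end{abstract}

\section{Introduction}

This paper is concerned with the cooperative foundations of cost share equilibria when there are finitely many agents and possibly infinitely many private commodities. As in Mas-Colell (1980), public projects form a set with no structure. Diamantaras and Gilles (1996) studied this model with several private goods, whose prices may depend on the project. Basile et al.\ (2016) allowed the cost shares to depend on the project as well.

For private goods, Debreu and Scarf (1963) characterized competitive allocations by replicating the agents, and Aubin (1979) did so by letting agents join coalitions with fractional weights. Herv\'es-Beloso et al.\ (2005a,b) showed that the grand coalition alone suffices, provided that either its weights or its endowments may vary. Their proofs pass to a continuum economy and use the theorem of Vind (1972) on the size of blocking coalitions. Bhowmik and Cao (2013) followed this route in Banach lattices, and Graziano and Romaniello (2012) obtained such characterizations for public projects and finitely many private goods.

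Bhowmik (2025, Theorem 4.7) combines the two settings and proves that five properties of an allocation are equivalent. His argument first establishes core equivalence in a continuum economy when the positive cone has an interior point. It then treats cones with a quasi-interior point, by changing the norm on a principal ideal and decomposing the price with a lemma of Podczeck (1996). A further extension of the price handles the remaining cones. Finally, a version of Vind's theorem brings in the grand coalition.

Our contribution is a direct proof, which treats the three kinds of cone at once (Theorem \ref{thm:main}). It is the cycle
\[
\begin{array}{c}
\text{equilibrium}\ \Rightarrow\ \text{Aubin core}\ \Rightarrow\ \text{Edgeworth}\ \Rightarrow\ \text{Aubin non-dominated}\\[2pt]
\Rightarrow\ \text{non-dominated in the perturbed economies}\ \Rightarrow\ \text{equilibrium}.
\end{array}
\]
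Each of the first four implications is a few lines of algebra. For the last, observe that for a given project the allocations of all the perturbed economies together form one convex set. We separate this set from the product of the preferred sets, as in the second welfare theorem. The resulting price gives each agent's net trade the value zero, because the net trades are exactly the directions of perturbation.

The assumptions are listed in Section \ref{sec:model}. Those on preferences are Bhowmik's. His positivity requirement on resources is phrased in terms of the interior of the cone, so it needs an interpretation when that interior is empty. We use a condition on ideals which covers both the hypothesis of his Theorem 4.7 and the one on which his proofs rely (Remark \ref{rem:compare}). The Appendix shows that neither half of this condition can be dropped. Under it, we need not assume that the allocation is Pareto optimal, or that each agent can pay his share of a project out of his own endowment.

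The way we obtain a continuous price is not new. Taking a supremum of individual prices goes back to Mas-Colell and Richard (1991). The closest precedent is Tourky (1998), who decentralizes Edgeworth equilibria of private goods economies by the supremum of functionals supporting the preferred net trades; see also Deghdak and Florenzano (1999). Separation in the product space, combined with the Riesz--Kantorovich formula, is developed by Aliprantis et al.\ (2000, 2001). In other models, Graziano and Meo (2005) treat the grand coalition without Vind's theorem, and Basile and Graziano (2012) do so without Lyapunov's theorem. The simplification here comes from applying the separation to the perturbed economies themselves, and from reducing the other three veto properties to that one without using prices.

Section \ref{sec:model} sets out the model. Section \ref{sec:finite} proves the equivalence. Section \ref{sec:cont} deduces core equivalence for equal treatment allocations of the continuum economy. Section \ref{sec:app} contains three examples on the formulation of the theorem.

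\section{Description of the Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\B\ne\{0\}$ be a Banach lattice with positive cone $\B_+$ and norm dual $\B^*$. We write $\eta>0$ for $\eta\in\B_+\setminus\{0\}$. The ideal generated by $a\in\B_+$ is
\[
L(a)=\{b\in\B:|b|\le ka\text{ for some }k>0\}.
\]
Agent $i$ has an endowment $e_i\in\B_+$ and a utility function $u_i:\B_+\times\Y\to\mathbb R$, where $\Y$ is the set of public projects. Put $\e=\sum_ie_i$. Project $z$ costs $c(z)\in\B_+$, where $c(z)\le\e$. These data form the economy $\E$.

Throughout, we fix a {\bf cost distribution function} $\rho:N\times\Y\to[0,1]$, with $\sum_i\rho(i,z)=1$ for every $z$. The corresponding {\bf contribution measure} is $\sigma(S,z)=\sum_{i\in S}\rho(i,z)$. Define the {\bf net endowments} and their sum by
\[
\omega_i^z=e_i-\rho(i,z)c(z),\qquad w^z=\sum_i\omega_i^z=\e-c(z)\ge0 .
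\]
The vectors $\omega_i^z$ need not be positive. An allocation $(x,y)\in\B_+^n\times\Y$ is {\bf feasible} if $\sum_ix_i=w^y$. Its preferred sets are
\[
P_i^z=\{\xi\in\B_+:u_i(\xi,z)>u_i(x_i,y)\}.
\]
A feasible allocation is {\bf Pareto optimal} if there are no $z\in\Y$ and $\xi_i\in P_i^z$ $(i\in N)$ with $\sum_i\xi_i=w^z$.

\begin{definition}
A feasible allocation $(x,y)$ is a {\bf cost share equilibrium} for $\rho$ if there is a price system $\pi:\Y\to\B_+^*$ such that, for every $i$,
\[
\pi(y)\cdot x_i\le\pi(y)\cdot\omega_i^y,\qquad\text{and}\qquad
\pi(z)\cdot\xi>\pi(z)\cdot\omega_i^z\quad\text{for all }z\in\Y,\ \xi\in P_i^z .
\]
\end{definition}

The following assumptions are in force in Sections \ref{sec:model}--\ref{sec:cont}.

\begin{itemize}
\item[(A1)] {\bf Desirability.} Each $u_i(\cdot,z)$ is continuous and quasi-concave, and satisfies $u_i(\xi+\eta,z)>u_i(\xi,z)$ for $\xi\ge0$ and $\eta>0$.

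\item[(A2)] {\bf Essentiality.} $u_i(\xi,y)\ge u_i(0,z)$ for all $i\in N$, $\xi\in\B_+$ and $y,z\in\Y$.

\item[(A3)] {\bf Integrability.} For every feasible $(x,y)$ and every $z\in\Y$, there is a feasible $(\gamma^z,z)$ with $u_i(\gamma_i^z,z)\ge u_i(x_i,y)$ for all $i$.

\item[(A4)] {\bf Resources.} For every $z\in\Y$, the ideal $L(w^z)$ contains $\omega_1^z,\dots,\omega_n^z$ and is norm dense in $L(\e)$.

\item[(A5)] {\bf Properness.} For every Pareto optimal $(x,y)$, every $i$ and every $z$, there is a convex set $Q_i^z\subseteq\B$ such that $Q_i^z\cap\B_+=P_i^z$ and ${\rm int}\,Q_i^z$ meets $\B_+\cap{\rm cl}\,L(\e)$.
\end{itemize}

\begin{remark}\label{rem:compare}
Assumptions (A1) and (A2) are made in Bhowmik (2025), and (A3) is the form in which he uses integrability (his Remark 2.6). He considers three alternatives, and each implies (A5).
\begin{itemize}
\item[(a)] The cone has an interior, which contains every $w^z$. Then $L(w^z)=\B$, so (A4) holds. For (A5), take $Q_i^z=P_i^z$, which has $\gamma_i^z+w^z$ as an interior point by (A1).
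\item[(b)] The vector $\e$ is quasi-interior, that is, ${\rm cl}\,L(\e)=\B$, and preferences are proper. His properness condition, adapted from Podczeck and Yannelis (2008), is then exactly (A5).
\item[(c)] Preferences are strongly proper. This is (A5) with $L(\e)$ in place of its closure.
\end{itemize}
He also requires $w^z\in\B_{++}$, so that every commodity remains available after the project is paid for. Since $\B_{++}$ is defined as the interior of $\B_+$, this cannot be taken literally in his second and third cases. His proofs there apply case (a) inside $L(\e)$, and so use that $w^z$ is an order unit of $L(\e)$. On this reading $L(w^z)=L(\e)$, and (A4) holds. A weaker reading asks only that $L(w^z)$ be dense in $L(\e)$. His Theorem 4.7 assumes in addition that $\omega_i^z\gg0$, which gives $0\le\omega_i^z\le w^z$, so (A4) holds again. Theorem \ref{thm:main} therefore contains that theorem on either reading.
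\end{remark}

From now on we fix a feasible allocation $(x,y)$ and, for every $z$, an arbitrary $\gamma^z$ as in (A3). When $z$ is fixed we omit it as a superscript.

\begin{lemma}\label{lem:P}
Fix $i$ and $z$, and let $\zeta\in\B_+$ satisfy $u_i(\zeta,z)\ge u_i(x_i,y)$.
\begin{itemize}
\item[\rm(a)] The set $P_i$ is convex, $P_i+\B_+\subseteq P_i$, and $0\notin P_i$. If $\xi\in P_i$, then $\theta\xi\in P_i$ for all $\theta<1$ sufficiently close to $1$.
\item[\rm(b)] $\zeta+\eta\in P_i$ for every $\eta>0$. In particular, $\zeta\in{\rm cl}\,P_i$.
\item[\rm(c)] $t\xi+(1-t)\zeta\in P_i$ for all $\xi\in P_i$ and $0<t\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) restate (A1) and (A2). For (c), take $\theta\in(0,1)$ with $\theta\xi\in P_i$. By quasi-concavity, $\zeta'=t\theta\xi+(1-t)\zeta$ satisfies $u_i(\zeta',z)\ge u_i(x_i,y)$. Apply (b) to $\zeta'$ with $\eta=t(1-\theta)\xi>0$.
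\end{proof}

We use two textbook results, for which see Aliprantis and Border (2006).

\medskip\noindent
{\bf Separation.} If $Q$ and $K$ are disjoint nonempty convex subsets of a normed space and ${\rm int}\,Q\neq\emptyset$, there is a continuous linear functional $f$ with $f(q)\ge f(k)$ for all $q\in Q$ and $k\in K$. It can be chosen so that the inequality is strict whenever $q\in{\rm int}\,Q$.

\medskip\noindent
{\bf Riesz--Kantorovich formula.} Any $p_1,\dots,p_n\in\B^*$ have a supremum $p\in\B^*$, and
\begin{equation}\label{eq:RK}
p\cdot b=\sup\Big\{\sum_ip_i\cdot b_i:\ b_i\in\B_+,\ \sum_ib_i=b\Big\}\qquad\text{for }b\in\B_+ .
\end{equation}

\section{Equivalence in the Finite Economy}\label{sec:finite}

\subsection{Fuzzy Coalitions and Replicas}

An {\bf Aubin coalition} is a nonzero vector $\lambda\in[0,1]^n$. It commands the endowment $\sum_i\lambda_ie_i$ and pays the fraction $\sum_i\lambda_i\rho(i,z)$ of the cost of $z$.

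\begin{definition}
The Aubin coalition $\lambda$ {\bf blocks} $(x,y)$ if there are $z\in\Y$ and bundles $\xi_i\in P_i^z$, for those $i$ with $\lambda_i>0$, such that
\begin{equation}\label{eq:aubin}
\sum_i\lambda_i\xi_i=\sum_i\lambda_i\omega_i^z .
\end{equation}
The allocation is in the {\bf $\sigma$-Aubin core} if no Aubin coalition blocks it. It is {\bf Aubin non-dominated} if no $\lambda\in(0,1]^n$ blocks it.
\end{definition}

The replica $\E_r$ has $r$ copies of each agent and the cost function $rc$. Each copy of $i$ has the cost share $\rho(i,z)/r$, and hence the net endowment $\omega_i^z$.

\begin{definition}
A nonempty coalition of $\E_r$ with $l_i$ copies of each $i$ {\bf blocks} $(x,y)$ if, for some $z$, it can divide $\sum_il_i\omega_i^z$ among its members so that each copy of $i$ receives a bundle in $P_i^z$. The allocation is a {\bf $\sigma$-Edgeworth equilibrium} if no coalition of any $\E_r$ blocks it.
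\end{definition}

\begin{proposition}\label{prop:fuzzy}
Each of the following statements implies the next: $(x,y)$ is a cost share equilibrium for $\rho$; it is in the $\sigma$-Aubin core; it is a $\sigma$-Edgeworth equilibrium; it is Aubin non-dominated.
\end{proposition}

\begin{proof}
At an equilibrium, $\pi(z)$ gives the left side of \eqref{eq:aubin} a strictly greater value than the right side. So no Aubin coalition blocks.

If a coalition of $\E_r$ blocks, average the bundles within each type. Since the sets $P_i^z$ are convex, the Aubin coalition $\lambda_i=l_i/r$ blocks.

Finally, let \eqref{eq:aubin} hold with $\lambda\in(0,1]^n$ and $\xi_i\in P_i$. We round up the weights as in Debreu and Scarf (1963), adding $M$ copies of every agent to absorb the error. By (A4), choose a positive integer $M$ with $\sum_i|\omega_i|\le Mw$. For a positive integer $k$, put $l_i=\lceil k\lambda_i\rceil+M$ and
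\[
s=\sum_i(l_i-k\lambda_i)\omega_i\ \ge\ Mw-\sum_i|\omega_i|\ \ge\ 0 .
\]
The bundles $\zeta_i=(k\lambda_i\xi_i+s/n)/l_i$ satisfy $\sum_il_i\zeta_i=\sum_il_i\omega_i$. As $k\lambda_i/l_i\to1$, Lemma \ref{lem:P}(a) gives $\zeta_i\in P_i$ for all $i$ when $k$ is large. Thus a coalition of $\E_{k+M}$ blocks.
\end{proof}

\subsection{Non-dominated Allocations}

For $z\in\Y$ and $\alpha\in[0,1]^n$, let $\E(\gamma^z,z,\alpha)$ be the economy obtained from $\E$ by giving agent $i$ the endowment
\[
e(z,\alpha)_i=\alpha_ie_i+(1-\alpha_i)\big[\gamma_i^z+\rho(i,z)c(z)\big].
\]
The allocation $(x,y)$ is {\bf $z$-dominated} in this economy if there are $\xi_i\in P_i^z$ $(i\in N)$ with $\sum_i\xi_i+c(z)=\sum_ie(z,\alpha)_i$. Since $\sum_i\gamma_i^z=w^z$, this equation reads
\begin{equation}\label{eq:dom}
\sum_i\xi_i=w^z+\sum_i\alpha_i(\omega_i^z-\gamma_i^z).
\end{equation}

\begin{proposition}\label{prop:dom}
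If $(x,y)$ is Aubin non-dominated, then it is not $z$-dominated in $\E(\gamma^z,z,\alpha)$ for any $z\in\Y$ and $\alpha\in[0,1]^n$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:dom} holds with $\xi_i\in P_i$. As $w=\sum_i\omega_i$, it can be written
\[
\sum_i\frac{1+\alpha_i}{2}\cdot\frac{\xi_i+\alpha_i\gamma_i}{1+\alpha_i}=\sum_i\frac{1+\alpha_i}{2}\,\omega_i .
\]
By Lemma \ref{lem:P}(c), the Aubin coalition $\lambda_i=(1+\alpha_i)/2>0$ blocks.
\end{proof}

The next result closes the cycle.

\begin{theorem}\label{thm:price}
Assume {\rm(A1)--(A5)}. If $(x,y)$ is not $z$-dominated in $\E(\gamma^z,z,\alpha)$ for any $z\in\Y$ and $\alpha\in[0,1]^n$, then it is a cost share equilibrium for $\rho$.
\end{theorem}

\begin{proof}
Taking $\alpha=0$ in \eqref{eq:dom} shows that $(x,y)$ is Pareto optimal, so (A5) applies. Fix $z$. By (A4) and (A5), some positive point of ${\rm int}\,Q_i$ is the limit of a sequence in $L(w)$, and hence also of the absolute values of its terms. We may therefore choose $v_i\in{\rm int}\,Q_i\cap L(w)\cap\B_+$.

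\medskip\noindent
{\bf Step I: Separation.} Consider the convex subsets of $\B^n$
\[
Q=Q_1\times\dots\times Q_n,\qquad
K=\{\xi\in\B_+^n:\ \eqref{eq:dom}\text{ holds for some }\alpha\in[0,1]^n\}.
\]
They are disjoint by hypothesis, because $Q_i\cap\B_+=P_i$. Also $v\in{\rm int}\,Q$ and $\gamma\in K$, and $\gamma\in{\rm cl}\,Q$ by Lemma \ref{lem:P}(b). Separation gives $p_1,\dots,p_n\in\B^*$ such that
\begin{equation}\label{eq:sep}
\sum_ip_i\cdot\xi_i\ \le\ \sum_ip_i\cdot\gamma_i\ \le\ \sum_ip_i\cdot q_i
\qquad(\xi\in K,\ q\in{\rm cl}\,Q),
\end{equation}
where the second inequality is strict for $q=v$. Let $p=p_1\vee\dots\vee p_n\in\B^*$.

\medskip\noindent
{\bf Step II: Net trades have value zero.} Let $b=w+\sum_i\alpha_i(\omega_i-\gamma_i)$ with $\alpha\in[0,1]^n$, and suppose that $b\ge0$. Every decomposition of $b$ into $n$ positive vectors lies in $K$. Hence \eqref{eq:RK} and \eqref{eq:sep} give
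\begin{equation}\label{eq:key}
p\cdot b\ \le\ \sum_ip_i\cdot\gamma_i\ \le\ \sum_ip\cdot\gamma_i\ =\ p\cdot w .
\end{equation}
The choice $b=w$ shows that $p_i\cdot\gamma_i=p\cdot\gamma_i$ for every $i$. Next, $\omega_i-\gamma_i\in L(w)$ by (A4) and $0\le\gamma_i\le w$. So we may take $b=w+\varepsilon(\omega_i-\gamma_i)$ with a small $\varepsilon>0$, and obtain $p\cdot(\omega_i-\gamma_i)\le0$. These $n$ numbers sum to zero, so they all vanish.

Now let $\xi\in P_i$. Using \eqref{eq:sep} with $q_i=\xi$ and $q_j=\gamma_j$ for $j\ne i$, we get
\begin{equation}\label{eq:quasi}
p\cdot\xi\ \ge\ p_i\cdot\xi\ \ge\ p_i\cdot\gamma_i\ =\ p\cdot\gamma_i\ =\ p\cdot\omega_i .
\end{equation}

\noindent
{\bf Step III: The inequality is strict.} Let $\eta>0$. Applying \eqref{eq:quasi} to $\gamma_i+\eta$ gives $p\cdot\eta\ge0$, so $p$ is positive. Choose $k>0$ with $\sum_iv_i\le kw$. Then
\[
0\le p\cdot w=\sum_ip_i\cdot\gamma_i<\sum_ip_i\cdot v_i\le k\,p\cdot w .
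\]
Thus $p\cdot w>0$, and $p\cdot\gamma_j>0$ for some $j$. Take $\theta\in(0,1)$ with $\theta(\gamma_j+\eta)\in P_j$. By \eqref{eq:quasi}, $\theta\,p\cdot\eta\ge(1-\theta)\,p\cdot\gamma_j>0$. So $p\cdot\eta>0$ for every $\eta>0$.

If $\xi\in P_i$, then $\xi>0$ and $\theta\xi\in P_i$ for some $\theta\in(0,1)$, by Lemma \ref{lem:P}(a). Therefore
\[
p\cdot\xi>p\cdot\theta\xi\ge p\cdot\omega_i .
\]

Set $\pi(z)=p$ for each $z$. It remains to check the budget constraints. Since $x_i\in{\rm cl}\,P_i^y$, we have $\pi(y)\cdot x_i\ge\pi(y)\cdot\omega_i^y$ for every $i$. Since $\sum_ix_i=\sum_i\omega_i^y$, all of these are equalities.
\end{proof}

Putting the implications together gives the main theorem.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A5)}. Let $(x,y)$ be feasible and, for each $z\in\Y$, let $(\gamma^z,z)$ be any feasible allocation with $u_i(\gamma_i^z,z)\ge u_i(x_i,y)$ for all $i$. The following are equivalent:
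\begin{itemize}
\item[\rm(i)] $(x,y)$ is a cost share equilibrium for $\rho$;
\item[\rm(ii)] $(x,y)$ is in the $\sigma$-Aubin core;
\item[\rm(iii)] $(x,y)$ is Aubin non-dominated;
\item[\rm(iv)] $(x,y)$ is a $\sigma$-Edgeworth equilibrium;
\item[\rm(v)] for all $z\in\Y$ and $\alpha\in[0,1]^n$, $(x,y)$ is not $z$-dominated in $\E(\gamma^z,z,\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:fuzzy} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iv)$\Rightarrow$(iii). Proposition \ref{prop:dom} gives (iii)$\Rightarrow$(v), and Theorem \ref{thm:price} gives (v)$\Rightarrow$(i).
\end{proof}

\begin{remark}
In the statement of Bhowmik (2025), $z$ is introduced before the list of properties, and (i) does not name $\rho$. His proof uses the given $\rho$ and lets $z$ vary, as we do. Example \ref{ex:quant} shows that both conventions are necessary.
\end{remark}

\begin{remark}
Economies arbitrarily close to $\E$ suffice in (v). Indeed, if $\xi$ dominates for the parameter $\alpha$ and $0<t\le1$, then $t\xi+(1-t)\gamma$ dominates for the parameter $t\alpha+(1-t)(1,\dots,1)$. This follows from Lemma \ref{lem:P}(c) and $\sum_i(\omega_i-\gamma_i)=0$.
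\end{remark}

\section{The Equal Treatment Continuum Economy}\label{sec:cont}

The three core equivalence theorems from which Bhowmik (2025) starts, his Theorems 3.7, 3.12 and 3.14, now follow under (A1)--(A5). His version of Vind's theorem is not needed, and we do not reprove it.

Partition $[0,1]$, with Lebesgue measure $\mu$, into intervals $T_1,\dots,T_n$ of length $1/n$. In the economy $\E_c$, an agent $t\in T_i$ has utility $u_i$, endowment $e_i$ and cost share $\widehat\rho(t,z)=n\rho(i,z)$, and the cost function is $\widehat c=c/n$. Coalitions contribute according to $\widehat\sigma(S,z)=\int_S\widehat\rho(t,z)\,d\mu$. An agent in $T_i$ thus has the net endowment $\omega_i^z$, and at any price system he has the budget set of agent $i$.

Let $f=x_i$ on $T_i$. A set $S$ of positive measure blocks $(f,y)$ if there are a project $z$ and an integrable $g$ such that $g(t)\in P_i^z$ almost everywhere on each $S\cap T_i$ and
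\[
\int_Sg\,d\mu=\sum_i\mu(S\cap T_i)\,\omega_i^z .
\]
The $\widehat\sigma$-core consists of the feasible allocations that are not blocked.

\begin{theorem}
Assume {\rm(A1)--(A5)}. If the equal treatment allocation $(f,y)$ is in the $\widehat\sigma$-core of $\E_c$, then it is a cost share equilibrium of $\E_c$ for $\widehat\rho$.
\end{theorem}

\begin{proof}
Suppose that an Aubin coalition $\lambda$ blocks $(x,y)$ with bundles $\xi_i$. Choose $S$ with $\mu(S\cap T_i)=\lambda_i/n$, and put $g=\xi_i$ on $S\cap T_i$. Then $S$ blocks $(f,y)$, a contradiction. So $(x,y)$ is in the $\sigma$-Aubin core, and the prices given by Theorem \ref{thm:main} support $(f,y)$.
\end{proof}

\section{Appendix}\label{sec:app}

The first two examples satisfy all our assumptions except one half of (A4). Each has a single project, so (A2) and (A3) are immediate. In each, (ii) holds and (i) fails. Statements (iii)--(v) hold too, since (ii)$\Rightarrow$(iii), (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(v) do not use (A4).

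\begin{example}[Density alone is not enough]
Let $\B=L_1[-1,1]$, $n=2$, $u_i(\xi)=\int\xi$, $c=2$ and $\rho=1/2$. Let $e_1(s)=1+s^2+s$ and $e_2(s)=1+s^2-s$. Then $w(s)=2s^2$ is quasi-interior, and (A5) holds with open half-spaces. Take $x=(w,0)$.

The function $\lambda_1\omega_1+\lambda_2\omega_2=(\lambda_1+\lambda_2)s^2+(\lambda_1-\lambda_2)s$ is positive only if $\lambda_1=\lambda_2$. Such a coalition merely redistributes $w$, so it cannot block. An equilibrium price would have to be a positive constant, since otherwise agent 1 could gain by moving consumption to where it is cheaper. But $\int x_1=4/3>2/3=\int\omega_1$, so agent 1 cannot afford $x_1$.
\end{example}

\begin{example}[Density cannot be omitted]
This is the corner example of Arrow (1951). Let $\B=\ell_1(\Gamma)$, where $\Gamma$ is any set containing $1$ and $2$, and denote the unit vectors by $\delta_k$. Let $n=1$, $\e=\delta_1+\delta_2$, $c=\delta_2$ and $u(\xi)=\sum_k\xi_k+\sqrt{\xi_2}$. The only feasible bundle is $x=w=\delta_1$, so (ii) holds. The set
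\[
\Big\{\xi\in\B:\ \xi_2\ge0,\ \sum_k\xi_k+\sqrt{\xi_2}>1\Big\}
\]
has $\e$ in its interior and verifies (A5). If good 1 is free, the agent can afford $2\delta_1$. Otherwise he gains by exchanging a little of good 1 for good 2. So (i) fails.
\end{example}

\begin{example}[The roles of $z$ and $\rho$]\label{ex:quant}
Let $\B=\mathbb R$, $n=2$, $\Y=\{y,z\}$, $u_i(\xi,\cdot)=\xi$, $e_i=2$ and $c\equiv1$. Let $\rho(\cdot,y)=(1/2,1/2)$ and $\rho(\cdot,z)=(1,0)$. All of (A1)--(A5) hold. Take $x=(3/2,3/2)$. Agent 2 alone blocks $(x,y)$ through $z$. Yet $\gamma^y=x=\omega^y$, so $(x,y)$ is not $y$-dominated in any $\E(\gamma^y,y,\alpha)$. It is also a cost share equilibrium for a different cost distribution function, namely equal shares.
\end{example}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aliprantis, C.D., Border, K.C. (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.
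\item Aliprantis, C.D., Tourky, R., Yannelis, N.C. (2000). The Riesz--Kantorovich formula and general equilibrium theory. \emph{J. Math. Econ.} 34, 55--76.
\item Aliprantis, C.D., Tourky, R., Yannelis, N.C. (2001). A theory of value with non-linear prices. \emph{J. Econ. Theory} 100, 22--72.
\item Arrow, K.J. (1951). An extension of the basic theorems of classical welfare economics. \emph{Proc. Second Berkeley Symposium}, 507--532.
\item Aubin, J.-P. (1979). \emph{Mathematical Methods of Game and Economic Theory}. North-Holland.
\item Basile, A., Graziano, M.G. (2012). Core equivalences for equilibria supported by non-linear prices. CSEF Working Paper 309.
\item Basile, A., Graziano, M.G., Pesce, M. (2016). Oligopoly and cost sharing in economies with public goods. \emph{Int. Econ. Rev.} 57.
\item Bhowmik, A. (2025). Characterizations of equilibrium allocations in an economy with public goods and infinitely many commodities. arXiv:2509.24437.
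\item Bhowmik, A., Cao, J. (2013). On the core and Walrasian expectations equilibrium in infinite dimensional commodity spaces. \emph{Econ. Theory} 53; arXiv:1111.5101.
\item Debreu, G., Scarf, H. (1963). A limit theorem on the core of an economy. \emph{Int. Econ. Rev.} 4, 235--246.
\item Deghdak, M., Florenzano, M. (1999). Decentralizing Edgeworth equilibria in economies with many commodities. \emph{Econ. Theory} 14, 297--310.
\item Diamantaras, D., Gilles, R.P. (1996). The pure theory of public goods: efficiency, decentralization, and the core. \emph{Int. Econ. Rev.} 37, 851--860.
\item Graziano, M.G., Meo, C. (2005). The Aubin private core of differential information economies. \emph{Decis. Econ. Finance} 28, 9--31.
\item Graziano, M.G., Romaniello, M. (2012). Linear cost share equilibria and the veto power of the grand coalition. \emph{Soc. Choice Welf.} 38, 269--303.
\item Herv\'es-Beloso, C., Moreno-Garc\'ia, E., Yannelis, N.C. (2005a). An equivalence theorem for a differential information economy. \emph{J. Math. Econ.} 41, 844--856.
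\item Herv\'es-Beloso, C., Moreno-Garc\'ia, E., Yannelis, N.C. (2005b). Characterization and incentive compatibility of Walrasian expectations equilibrium in infinite dimensional commodity spaces. \emph{Econ. Theory} 26, 361--381.
\item Mas-Colell, A. (1980). Efficiency and decentralization in the pure theory of public goods. \emph{Q. J. Econ.} 94, 625--641.
\item Mas-Colell, A., Richard, S.F. (1991). A new approach to the existence of equilibria in vector lattices. \emph{J. Econ. Theory} 53, 1--11.
\item Podczeck, K. (1996). Equilibria in vector lattices without ordered preferences or uniform properness. \emph{J. Math. Econ.} 25, 465--485.
\item Podczeck, K., Yannelis, N.C. (2008). Equilibrium theory with asymmetric information and with infinitely many commodities. \emph{J. Econ. Theory} 141, 152--183.
\item Tourky, R. (1998). A new approach to the limit theorem on the core of an economy in vector lattices. \emph{J. Econ. Theory} 78, 321--328.
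\item Vind, K. (1972). A third remark on the core of an atomless economy. \emph{Econometrica} 40, 585--586.
\end{list}}

\end{document}
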